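# Pass–Memory Trade-offs for Robust MDPs with Kullback–Leibler Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast any algorithm can solve a robust Markov decision process (MDP) when it cannot store the nominal kernel and must reread it. We count passes and memory, not arithmetic. For Kullback–Leibler (KL) uncertainty of radius $\alpha$, discount factor $\lambda\ge 1/2$, and about $m$ bits of memory per state-action pair, the governing rate is

$$\rho=\frac{\lambda\theta}{1-\lambda+\lambda\theta},\qquad \theta=\min\Big\{1,\frac{\alpha}{\log m}\Big\}.$$

We give an algorithm whose normalized value error after $p$ passes is at most $2\rho^p$. With $S$ states, two actions and $\log S\lesssim m\lesssim S/p$, no randomized algorithm guarantees error below $\rho^{p+1}/8$ on $(s,a)$-rectangular sets, or below $(\lambda\rho)^{p+1}/8$ on $s$-rectangular sets. The memory in these bounds differs by a factor polynomial in $p$, $1/\theta$, the word length and logarithms. For $2\le A\le S$ actions, a lower bound with a constant-factor loss in the exponent holds up to memory $S^2A/\mathrm{poly}(p)$. In contrast, ellipsoidal sets of any radius need one pass, with memory per pair polynomial in the horizon, the inverse accuracy, the word length and logarithms.

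## 1 Introduction

We consider robust MDPs with $S$ states, $A$ actions and discount factor $\lambda\in[1/2,1)$, and we write $H=1/(1-\lambda)$. A decision maker minimizes the expected discounted cost. An adversary picks the transition kernel from an uncertainty set of radius $\alpha$ around a nominal kernel [10, 13, 20].

Grand-Clément and Kroer [8] proposed a first-order method, FOM-VI, for $s$-rectangular KL and ellipsoidal sets, with essentially the same guarantees for both. It stores $O(S^2A)$ numbers, which is the size of the kernel. Value Iteration (VI) avoids this storage, but reads the kernel about $H\log(1/\epsilon)$ times to reach accuracy $\epsilon$. A nominal MDP needs neither expense at moderate accuracy: one can sample $\mathrm{poly}(H/\epsilon)\log(SA)$ successors of each pair in one pass and solve the sampled model [3].

We determine how far storage and passes can be reduced together in the robust problem. For $m\ge2$, put

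$$\theta_m=\min\Big\{1,\frac{\alpha}{\log m}\Big\},\qquad \rho(\theta)=\frac{\lambda\theta}{1-\lambda+\lambda\theta},\qquad \rho_m=\rho(\theta_m).\tag{1.1}$$

Then $\rho_m\le\lambda$, with equality when $\alpha\ge\log m$. We make three contributions.

**Lower bounds for all algorithms.** Suppose $A\ge2$, $\log S\lesssim m\lesssim S/p$, and the input has logarithmically many bits of precision. With $p$ passes and memory below a constant times $Sm/p^4$, the worst-case error is $\Omega(\rho_m^{p+1})$ on $(s,a)$-rectangular KL sets and $\Omega((\lambda\rho_m)^{p+1})$ on $s$-rectangular ones. For $2\le A\le S$, it is $\Omega(\rho_{SH}^{4p+4})$ up to memory of order $S^2A/p^6$. These bounds are unconditional and apply to both values and policies.

**A matching algorithm.** Trimmed Value Iteration reaches value error $2\rho_m^p$ with $SAm$ bits, up to a factor polynomial in $p$, $1/\theta_m$, the word length and logarithms. Take memory $AS^{1+\mu}$ with $\mu\in(0,1)$ fixed, and let $H$, $1/\alpha$, $\log(1/\epsilon)$ and the word length be $S^{o(1)}$. As $\epsilon\to0$, our bounds determine the number of passes up to a constant factor for $2\le A\le S$. If $A=S^{o(1)}$, they give the leading constant, except for a factor of at most two on $s$-rectangular sets with $\alpha$ of order $\log S$.

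**A separation between KL and ellipsoidal sets.** If also $1/\epsilon=S^{o(1)}$, the same memory solves ellipsoidal instances in one pass. So the two families that FOM-VI treats alike differ sharply once memory is limited.

**Related work.** We know of no earlier pass lower bound for robust MDPs. Three lines of work are close.

**Algorithms for KL sets.** Ho, Petrik and Wiesemann [9] compute an $s$-rectangular KL Bellman update in nearly linear time, which leaves the number of updates unchanged. Wolter and Sutter [21] give first-order methods for a regularized $(s,a)$-rectangular problem. Sample complexity is studied in [18, 19], where the smallest positive nominal probability plays a role. Sampling lower bounds do not constrain an algorithm that reads every entry exactly, as ours may.

**Lower bounds.** The optimality results for VI in [7, 11] restrict how iterates are built from Bellman residuals, and [6] counts queries to a nominal MDP. Our proofs use hidden pointer chasing, introduced by Assadi, Chen and Khanna [1] and sharpened in multilayer form by Assadi et al. [2]. Those results concern dense sets, and [2] has a better dependence on $p$ than ours. We need sparse sets, more pointers than set elements, and exactly one layer per pass. We prove such a version with the tools of [4, 14].

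**Variance reduction and splitting.** Our algorithm combines the recentering of Sidford et al. [17] with trimmed means (see [12]), applied in the dual of the KL problem. Rates of the form $\rho(\theta)$ are familiar from operator splitting [5, 15]. Here the splitting parameter is $\alpha/\log m$, and the lower bounds show that this choice is forced.

## 2 Preliminaries on Robust MDPs

**Notation.** Logarithms are natural unless marked, $[n]=\{1,\dots,n\}$, and $\Delta(n)$ is the simplex. Operations and inequalities involving vectors and scalars are componentwise. Costs $c_{sa}$ lie in $[0,1]$. We multiply discounted costs by $1-\lambda$, so values lie in $[0,1]$.

**Uncertainty sets.** Fix $\alpha>0$ and nominal rows $y^0_{sa}\in\Delta(S)$. The set $\mathbb P_s$ consists of the $(y_a)_a\in\Delta(S)^A$ satisfying one of

$$\sum_a KL(y_a,y^0_{sa})\le\alpha,\qquad \max_a KL(y_a,y^0_{sa})\le\alpha,\qquad \sum_a\tfrac12\|y_a-y^0_{sa}\|_2^2\le\alpha .$$

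These are the *$s$-rectangular KL*, *$(s,a)$-rectangular KL* and *ellipsoidal* sets. The first and third are those of [8].

**Value Iteration.** For a policy $x\in\Delta(A)^S$, define

$$F^x(v)_s=\max_{y\in\mathbb P_s}\sum_a x_{sa}\big((1-\lambda)c_{sa}+\lambda y_a^\top v\big),\qquad F(v)_s=\min_{x_s}F^x(v)_s .$$

Both operators are monotone, and adding a scalar $t$ to the argument adds $\lambda t$ to the result. They are therefore $\lambda$-contractions. Their fixed points are the worst-case value $v^x$ and the optimal value $v^*\le v^x$ [20]. The *error* of a vector $v$ is $\|v-v^*\|_\infty$, and that of a policy $x$ is $\|v^x-v^*\|_\infty$.

**Passes and memory.** The input is a list of records $(s,a,c_{sa})$ and $(s,a,j,y^0_{saj})$, whose numbers are multiples of $2^{-b}$. An algorithm knows $S,A,\lambda,\alpha,b$ and reads the list $p$ times in a fixed order. It keeps at most $M$ bits from one record to the next. Computation and random bits are free.

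The algorithm *attains error $\epsilon$* if, for every instance and every order, its output has error at most $\epsilon$ with probability at least $2/3$. The *natural order* lists the records state by state.

## 3 The Pass Complexity of Robust MDPs

The rate (1.1) has a simple origin. With about $m$ bits per row, an algorithm loses track of successors whose nominal probability is much below $1/m$. The adversary can raise the probability of such a successor to about $\alpha/\log m$. If it does so at every step, the process makes an unrecorded transition after a geometric time $T$ with parameter $\theta_m$, and $\mathbb E[\lambda^T]=\rho_m$. Our results say that each pass can account for about one more such transition.

### 3.1 Lower bounds

Let $c_0=10^{-12}$. In both theorems, the algorithm may output either a value vector or a policy. The proofs are in Appendix A.

**Theorem 3.1.** *Let $A\ge2$ and $p\ge1$. Let $m\ge2$ be a power of two with $12\log S\le m\le S/(24p)$, and let $2^b\ge3SH/\theta_m$. Suppose a $p$-pass algorithm with $M\le c_0Sm/p^4$ attains error $\epsilon$.*

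1. *For either KL set, $\epsilon\ge\frac18(\lambda\rho_m)^{p+1}$, even if only the natural order is used.*
2. *For $(s,a)$-rectangular KL sets, $\epsilon\ge\frac18\rho_m^{p+1}$. The same holds for $s$-rectangular KL sets if $\alpha\ge2\log m$.*

The next bound reaches nearly the size of the kernel. The difficulty is that the adversary has one budget for all $A$ actions, so the construction must make all but one of them unattractive at no cost in divergence.

**Theorem 3.2.** *Let $2\le A\le S$, $1\le p\le S/48$ and $2^b\ge3SH/\theta_{SH}$. For either KL set, if a $p$-pass algorithm with $M\le c_0S^2A/p^6$ attains error $\epsilon$, then $\epsilon\ge\frac18\rho_{SH}^{4p+4}$. This holds even if only the natural order is used.*

If $\alpha\ge\log(SH)$, the conclusion reads

$$p+1\ \ge\ \frac{\log(1/(8\epsilon))}{4\log(1/\lambda)} .$$

For such radii, reducing the storage of FOM-VI below $c_0S^2A/p^6$ bits costs a constant fraction of the passes of VI.

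### 3.2 Trimmed Value Iteration

Let $G_{sa}(t,v)=\sum_j y^0_{saj}e^{tv_j}$. Call $\eta\in\mathbb R_+^A$ *admissible* if it is nonzero (in the $s$-rectangular case) or has exactly one nonzero entry (in the $(s,a)$-rectangular case). With $|\eta|=\sum_a\eta_a$, set

$$\Phi_s(\eta,v)=\frac{\lambda\alpha+\sum_a\big[(1-\lambda)c_{sa}\eta_a+\lambda\log G_{sa}(\eta_a,v)\big]}{|\eta|}.\tag{3.1}$$

By KL duality, $F(v)_s$ is the infimum of $\Phi_s(\eta,v)$ over admissible $\eta$ (see Appendix B.1).

Each pass starts from a vector $u\le v^*$ and builds a small model of $G_{sa}(t,w)$ for $w\ge u$. The model combines an accurate summary of $G_{sa}(\cdot,u)$ with a sampled underestimate of the increment from $u$ to $w$.

**Parameters.** Given $p$ and $m$, let $\delta$ be the largest power of $1/2$ not exceeding $\rho_m^p/(6pH)$. Set

$$I=\lceil H\log(1/\delta)\rceil,\qquad \tau=\frac{\alpha\delta}{6A},\qquad \Gamma=\{0,\tau,2\tau,\dots,\alpha/\delta\},$$

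$$\ell=\log\big(6p(I+1)S^2A|\Gamma|\big),\qquad \kappa=\frac{\theta_m}{2\log m+4},\qquad k=\Big\lceil\frac\ell\kappa\Big\rceil,\qquad n=\Big\lceil\frac{32km}{\theta_m}\Big\rceil .$$

**The model.** By Lemma B.2, one pass produces a short summary of each row that determines numbers $\widetilde G_{sa}(t)$ with

$$e^{-\delta t}G_{sa}(t,u)\le\widetilde G_{sa}(t)\le G_{sa}(t,u)\qquad(t\in\Gamma).\tag{3.2}$$

In the same pass we draw $n$ independent successors $j_1,\dots,j_n$ from each row. For $\xi\in\mathbb R_+^S$, let $\mathrm{TM}_{sa}(\xi)$ be $(1-\kappa)/n$ times the sum of the $n-k$ smallest of $\xi_{j_1},\dots,\xi_{j_n}$. For $u\le w\le1$, put

$$\widehat G_{sa}(t,w)=\widetilde G_{sa}(t)+\mathrm{TM}_{sa}\big(e^{tw}-e^{tu}\big).$$

Let $\widehat\Phi_s$ be (3.1) with $\widehat G$ in place of $G$, and define

$$\widehat F(w)_s=\min\{\widehat\Phi_s(\eta,w):\eta\in\Gamma^A\text{ admissible}\}-3\delta .$$

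This operator is monotone in $w$.

> **Algorithm 1: Trimmed Value Iteration**
>
> 1. Set $u=0$.
> 2. Repeat $p$ times:
>    - Read the input once. Store the costs, the summaries at $u$, and fresh samples.
>    - Set $w^0=u$. For $i=0,\dots,I-1$, obtain $w^{i+1}$ by rounding $\widehat F(w^i)$ down to multiples of $\delta$ and clipping to $[u,1]$.
>    - Set $u=w^I$.
> 3. Output $u$.
> 4. If a policy is wanted, read the input once more to build the summaries at $u$. For each $s$, output $x_s=\eta/|\eta|$, where $\eta$ attains the minimum in $\widehat F(u)_s$.

The model underestimates $F$, and it misses only a fraction $\theta_m$ of the change from $u$.

**Proposition 3.3.** *Fix $w$ with $u\le w\le1$, independently of the samples. With probability at least $1-2S^2A|\Gamma|e^{-\ell}$,*

$$F(w)-\lambda\theta_m\|w-u\|_\infty-4\delta\ \le\ \widehat F(w)\ \le\ F(w).$$

**Theorem 3.4.** *Let $p\ge1$ and $2\le m\le S$. For either KL set, Algorithm 1 attains value error $2\rho_m^p$ in $p$ passes and policy error $3H\rho_m^p$ in $p+1$ passes. It can be run with*

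$$SAm\cdot\mathrm{poly}\big(p,\,b,\,1/\theta_m,\,\log(SAH)\big)$$

*bits of memory.*

Both results are proved in Appendix B. Small nominal probabilities affect the memory only through the word length $b$.

### 3.3 Resulting complexity

**KL uncertainty sets.** The bounds combine as follows. The calculation is in Appendix C.

**Theorem 3.5.** *Fix $\mu\in(0,1)$. Let $S\to\infty$ and $\epsilon\to0$, with $2\le A\le S$ and $b\ge2\log_2S$. Assume that $H$, $b$, $1/\alpha$ and $\log(1/\epsilon)$ are at most $S^{o(1)}$. Let $P$ be the least number of passes that attains value error $\epsilon$ with $AS^{1+\mu}$ bits, and put*

$$P^*=\frac{\log(1/\epsilon)}{\log\Big(1+\dfrac{1-\lambda}{\lambda}\max\Big\{1,\dfrac{\mu\log S}{\alpha}\Big\}\Big)} .$$

*For either KL set,*

$$(C-o(1))P^*-1\ \le\ P\ \le\ (1+o(1))P^*+1,$$

*with the following constants.*

| Case | $C$ |
|---|---|
| $A=S^{o(1)}$, $(s,a)$-rectangular | $1$ |
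| $A=S^{o(1)}$, $s$-rectangular, with $\alpha=o(\log S)$ or $\alpha\ge2\log S$ | $1$ |
| $A=S^{o(1)}$, $s$-rectangular, other radii | $1/2$ |
| any $2\le A\le S$ | $\mu/4$ |

The formula has three notable regimes.

- For fixed $\alpha$ and $\lambda$, we have $P^*\sim\log(1/\epsilon)/\log\log S$.
- For $(\log S)/H\ll\alpha\ll\log S$, we have $P^*\sim\alpha H\log(1/\epsilon)/(\mu\log S)$.
- For $\alpha\ge\mu\log S$, the quantity $P^*$ is the iteration count of VI.

**Ellipsoidal uncertainty sets.** Here the cost of adding mass to a successor does not depend on its nominal probability. Only the removal of mass depends on $y^0$, and that part can be sampled. The proof is in Appendix D.

**Proposition 3.6.** *For ellipsoidal sets of any radius and $\epsilon\in(0,1)$, one pass attains both value error $\epsilon$ and policy error $\epsilon$ with*

$$O\big(SAH^4\epsilon^{-2}(b+\log S)\log(SAH/\epsilon)\big)$$

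*bits of memory.*

**Remark 3.7.** The leading constant remains open in the last two rows of the table. Our policy guarantee for KL sets loses a factor $H$ in the error, as the usual greedy step of VI does. We make no claim about running time.

## Appendix A. Proofs of Theorems 3.1 and 3.2

We show that short protocols cannot locate planted intersections, chain such intersections into a path, and encode the path in a robust MDP.

For a random variable $Z$ on a finite set, let $\mathrm{dist}(Z\mid T)$ be the expected total variation (TV) distance between the law of $Z$ given $T$ and the uniform law. By convexity, conditioning on more cannot decrease it.

The Hellinger distance is defined by $h^2(P,Q)=1-\sum_\pi\sqrt{P(\pi)Q(\pi)}$. It is a metric, and $\mathrm{TV}\le\sqrt2\,h$. If $E$ is a fair bit and $\Pi$ has law $P_E$ given $E$, then $\mathsf I(E;\Pi)\ge h^2(P_0,P_1)$, where $\mathsf I$ is mutual information in bits. These facts can be found in [4].

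### A.1 Planted pairs

Fix integers $m\le W$. A *planted pair* $(X,Y)$ is drawn as follows. Each $k\in[W]$ gets a label $D_k$, equal to $1$, $2$ or $0$ with probabilities $q$, $q$ and $1-2q$, where $q=m/(2W)$. It also gets a fair bit $E_k$. The *planted element* $Z$ is uniform on $[W]$. All these variables are independent. Set

$$X=\{Z\}\cup\{k:D_k=1,\ E_k=1\},\qquad Y=\{Z\}\cup\{k:D_k=2,\ E_k=1\}.$$

Thus $X\cap Y=\{Z\}$.

**Lemma A.1.** *Let $(X_i,Y_i)_{i\le K}$ be independent planted pairs. Consider a deterministic two-party protocol, defined on all tuples of sets, in which one party holds the $X_i$ and the other holds the $Y_i$. If its transcript $\Pi$ has $C$ bits, then*

$$\sum_i\mathrm{dist}(Z_i\mid\Pi,Z_{-i})\le12\sqrt{KC/m},$$

*where $Z_{-i}$ lists the other planted elements.*

*Proof.* Let $R$ list all labels and planted elements. The bits $E_{ik}$ are independent given $R$, so $\sum_{i,k}\mathsf I(E_{ik};\Pi\mid R)\le C$.

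Fix $i,k$, and condition on all of $R$ except $D_{ik}$. Suppose $Z_i\ne k$. For $e,e'\in\{0,1\}$, let $P_{ee'}$ be the law of $\Pi$ when the indicators of $k\in X_i$ and $k\in Y_i$ are overwritten by $e$ and $e'$.

The remaining inputs of the two parties depend on disjoint bits, so they are independent. The inputs that produce a given transcript form a rectangle. Hence $P_{ee'}(\pi)=f_e(\pi)g_{e'}(\pi)$ for some nonnegative functions $f_e,g_{e'}$, and therefore $h(P_{00},P_{11})=h(P_{10},P_{01})$.

Put $\chi_{ik}=h(P_{00},P_{10})+h(P_{00},P_{01})$, and put $\chi_{ik}=0$ if $Z_i=k$. The triangle inequality gives $h(P_{00},P_{11})\le\chi_{ik}$, and then

$$\mathrm{TV}(P_{ee'},P_{11})\le2\sqrt2\,\chi_{ik}\le3\chi_{ik}\quad\text{for all }e,e'.\tag{A.1}$$

Each nonzero label has probability $q$, so $\mathsf I(E_{ik};\Pi\mid R)\ge\frac q2\,\mathbb E\chi_{ik}^2$. Consequently

$$\sum_{i,k}\mathbb E\chi_{ik}^2\le4CW/m.\tag{A.2}$$

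Now condition only on $Z_{-i}$. Let $Q_z$ be the law of $\Pi$ given $Z_i=z$, and let $Q_{z,k}$ be that law after $k$ is added to both $X_i$ and $Y_i$. Averaging (A.1) gives

$$\mathrm{TV}(Q_z,Q_{z,k})\le3\,\mathbb E[\chi_{ik}\mid Z_i=z,Z_{-i}].$$

Moreover $Q_{z,k}=Q_{k,z}$, since both add $\{z,k\}$ to the same random sets. Therefore

$$\mathrm{dist}(Z_i\mid\Pi,Z_{-i})\le\frac1{W^2}\sum_{z,k}\mathbb E\,\mathrm{TV}(Q_z,Q_k)\le\frac6W\sum_k\mathbb E\chi_{ik}.$$

Sum over $i$, and apply Cauchy–Schwarz and (A.2). ∎

### A.2 A chain of hidden pointers

Let $L=p+1$, let $B$ divide $W$, and put $N=WB$. A *pointer* is an element of $[W]\times[B]$. For each layer $t\in[L]$ and pointer $\zeta$, draw planted pairs $(X_{t,\zeta},Y_{t,\zeta})$ and $(X'_{t,\zeta},Y'_{t,\zeta})$, all independently. Their planted elements define a uniform pointer

$$\pi_t(\zeta)=(Z_{t,\zeta},\ Z'_{t,\zeta}\bmod B),$$

with residues taken in $[B]$. Start from $\zeta_0=(1,1)$, put $\zeta_t=\pi_t(\zeta_{t-1})$, and write $\zeta_t=(j_t,a_t)$.

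Player $\mathcal X_t$ holds the sets $X_{t,\cdot},X'_{t,\cdot}$, and player $\mathcal Y_t$ holds $Y_{t,\cdot},Y'_{t,\cdot}$. In each of $p$ rounds, the players broadcast $M$ bits each, in the order $\mathcal X_L,\mathcal Y_L,\dots,\mathcal X_1,\mathcal Y_1$.

**Lemma A.2.** *If the protocol is deterministic and $M\le10^{-6}Nm/p^3$, its transcript satisfies $\mathrm{dist}(\zeta_L\mid\Pi)\le0.05$.*

*Proof.* Put $\gamma_t=N^{-1}\sum_\zeta\mathrm{dist}(\pi_t(\zeta)\mid\Pi)$. For the two planted elements $Z,Z'$ defining $\pi_t(\zeta)$,

$$\mathrm{dist}(\pi_t(\zeta)\mid\Pi)\le\mathrm{dist}(Z\mid\Pi,Z')+\mathrm{dist}(Z'\mid\Pi).$$

Merge the $\mathcal X$ players into one party and the $\mathcal Y$ players into another. Lemma A.1, with $K=2NL$ and $C=2LpM$, gives

$$\sum_t\gamma_t\le24L\sqrt{\frac{pM}{Nm}}\le48\sqrt{\frac{p^3M}{Nm}}\le0.05 .$$

For $t\le p$, let $T_t$ be the transcript just before $\mathcal X_t$ speaks in round $t$. Let $T_L=\Pi$. Since $T_1$ is independent of layer 1, we have $\mathrm{dist}(\zeta_1\mid T_1)=0$.

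Given $T_t$, the layers are independent, because each message constrains only its sender's input. No player of layer $t+1$ speaks between $T_t$ and $T_{t+1}$. Thus $(T_{t+1},\zeta_t)$ is a function of $T_t$ and the layers other than $t+1$. It follows that layer $t+1$ has the same law given $(T_{t+1},\zeta_t)$ as given $T_t$.

Let $\psi(T_t,\zeta)\in[0,1]$ be the TV distance from uniform of the law of $\pi_{t+1}(\zeta)$ given $T_t$. Then

$$\mathrm{dist}(\zeta_{t+1}\mid T_{t+1})\le\mathrm{dist}(\zeta_{t+1}\mid T_{t+1},\zeta_t)=\mathbb E\,\psi(T_t,\zeta_t)\le\mathrm{dist}(\zeta_t\mid T_t)+\gamma_{t+1}.$$

The last step replaces $\zeta_t$ by a uniform pointer and uses that $\Pi$ determines $T_t$. Summing over $t$ finishes the proof. ∎

### A.3 Encoding the chain

**Parameters.** Let $W$ be the largest power of two not exceeding $S/(24p)$.

- For Theorem 3.1, take $B=1$ and $\theta^\circ=\theta_m$.
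- For Theorem 3.2, take $m=W$ and $\theta^\circ=\theta_{SH}$. Let $B$ be the largest power of two not exceeding $\min\{A,W\}$, so that $B\ge A/(48p)$.

Since $W\ge S/(48p)$, the memory assumption of either theorem implies that of Lemma A.2.

Let $2^r$ be the least power of two that is at least $8L/\theta^\circ$. Round $\theta^\circ$ down to a multiple $\theta$ of $2^{-r}$, and write $\rho=\rho(\theta)$. Then $\theta\ge(1-\frac1{8L})\theta^\circ$. The function $\rho(\cdot)$ is increasing and concave, with $\rho(0)=0$. Hence

$$\rho^i\ge\tfrac12\rho(\theta^\circ)^i\qquad(0\le i\le4L).\tag{A.3}$$

**Conventions.** There are absorbing states $\top$ and $\bot$ with costs, and hence values, $1$ and $0$. The states of layer 0 are also absorbing, with cost $0$ or $1$. All other costs are zero. Every action not specified below leads to $\top$ with probability one.

A row of finite divergence cannot leave the nominal support. The Bellman equation then gives two rules for a state $s$ with zero costs.

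- **(Off)** If, for some action, all nominal successors other than $s$ have value zero, then $v^*_s\le\lambda v^*_s$. Hence $v^*_s=0$.
- **(On)** If some $y\in\mathbb P_s$ satisfies $y_a^\top v^*\ge(1-\theta)v^*_s+\theta\sigma$ for all $a$, then $v^*_s\ge\rho\sigma$. For $\sigma\le1$, actions leading to $\top$ satisfy this automatically.

For a set $J$ of at most $m$ states, the row $\mathrm{OR}(J)$ at state $s$ puts mass $1-\theta$ on $s$, mass $\theta/m$ on each member of $J$, and the rest on $\bot$. The adversary can replace it by the row with mass $1-\theta$ on $s$ and $\theta$ on one member of $J$. This costs divergence $\theta\log m\le\alpha$. If $|J|>m$, we truncate $J$ to its first $m$ members.

Each construction has states $\mathsf z_{t,j}$ for $0\le t\le L$ and $j\in[W]$. When no truncation occurs, we show by induction on $t$ that

$$v^*(\mathsf z_{t,j_t})\ge\sigma_t,\qquad v^*(\mathsf z_{t,j})=0\quad(j\ne j_t).\tag{A.4}$$

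The costs of layer 0 are chosen to make this true with $\sigma_0=1$.

**Construction for Theorem 3.1(1).** Here $B=1$, so we identify pointers with $[W]$. For $t\in[L]$ and $k\in[W]$:

- action 1 at state $\mathsf x_{t,k}$ has the row $\mathrm{OR}(\{\mathsf z_{t-1,j}:k\in X_{t,j}\})$;
- action 1 at state $\mathsf y_{t,k}$ has the row $\mathrm{OR}(\{\mathsf z_{t-1,j}:k\in Y_{t,j}\})$;
- actions 1 and 2 at $\mathsf z_{t,k}$ lead to $\mathsf x_{t,k}$ and $\mathsf y_{t,k}$, respectively.

By the two rules, $\mathsf x_{t,k}$ has value at least $\rho\sigma_{t-1}$ if $k\in X_{t,j_{t-1}}$, and value zero otherwise. The same holds for $\mathsf y_{t,k}$ with $Y$. The value of $\mathsf z_{t,k}$ is $\lambda$ times the smaller of these two values. The two sets meet only at $j_t$, so (A.4) holds with $\sigma_t=(\lambda\rho)^t$.

**Construction for Theorem 3.1(2).** Use the same two input sets, but put the OR rows directly at $\mathsf z_{t,k}$, as actions 1 and 2. Rule (Off) applies for $k\ne j_t$. For $k=j_t$, the adversary alters both rows. This is feasible for $(s,a)$-rectangular sets, and for $s$-rectangular sets when $\alpha\ge2\log m$. Rule (On) gives $\sigma_t=\rho^t$.

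**Construction for Theorem 3.2.** We add states $\mathsf g_{t,a}$ for $a\in[B]$, and strengthen the induction by

$$v^*(\mathsf g_{t,a_t})=0,\qquad v^*(\mathsf g_{t,a})\ge\sigma_t\quad(a\ne a_t).\tag{A.5}$$

The costs of layer 0 again give the base case. Let $\omega$ be the power of two in $(1/(2H),1/H]$. Then $1-\omega\ge\lambda$ and $W/\omega\le SH$. Action $a\in[B]$ at $\mathsf x_{t,k}$ puts

- mass $1-\theta$ on $\mathsf x_{t,k}$;
- mass $\theta(1-\omega)$ on $\mathsf g_{t-1,a}$;
- mass $\theta\omega/W$ on each $\mathsf z_{t-1,j}$ with $k\in X_{t,(j,a)}$;
- the remaining mass on $\bot$.

If $k\notin X_{t,\zeta_{t-1}}$, rule (Off) applies with action $a_{t-1}$. Otherwise, the adversary alters only that action, moving all the mass outside the self-loop to $\mathsf z_{t-1,j_{t-1}}$. This costs $\theta\log(W/\omega)\le\alpha$. By (A.5), every other action in $[B]$ already puts mass at least $\theta\lambda$ on a state of value at least $\sigma_{t-1}$. Rule (On) gives $v^*(\mathsf x_{t,k})\ge\rho\lambda\sigma_{t-1}$.

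Define $\mathsf y_{t,k}$, $\mathsf x'_{t,k}$ and $\mathsf y'_{t,k}$ in the same way from $Y$, $X'$ and $Y'$. Actions 1 and 2 at $\mathsf z_{t,k}$ lead to $\mathsf x_{t,k}$ and $\mathsf y_{t,k}$. Those at $\mathsf z'_{t,k}$ lead to $\mathsf x'_{t,k}$ and $\mathsf y'_{t,k}$. In each of the families $\mathsf z_{t,\cdot}$ and $\mathsf z'_{t,\cdot}$, only the state indexed by the planted element has nonzero value, and that value is at least $\lambda^2\rho\sigma_{t-1}$.

Finally, action 1 at $\mathsf g_{t,a}$ has the row $\mathrm{OR}(\{\mathsf z'_{t,k}:k\not\equiv a\bmod B\})$. This state has value zero if $a=a_t$, and value at least $\lambda^2\rho^2\sigma_{t-1}$ otherwise. Since $\lambda\ge\rho$, both (A.4) and (A.5) hold with $\sigma_t=\rho^{4t}$.

**Test states.** In all three constructions, split $[W]$ into fixed pairs of *partners*. For each pair $\{k,k'\}$, add a test state whose actions 1 and 2 lead to $\mathsf z_{L,k}$ and $\mathsf z_{L,k'}$.

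**Size and precision.** There are at most $7WL+4W\le S$ states, and we pad with absorbing ones. All probabilities are multiples of $2^{-r}\omega/W$. Since $2^rW/\omega\le64pWH/\theta^\circ\le3SH/\theta^\circ$, they are multiples of $2^{-b}$.

**Truncation.** There is none when $m=W$. In the first two constructions, each input set $J$ has binomial size with mean at most $m/4+1\le m/3$. Hence

$$\Pr[|J|>m]\le2^{-m}\,\mathbb E2^{|J|}\le2^{-m}e^{m/3}\le e^{-m/3}\le S^{-4}.$$

There are $2WL\le S$ such sets, so truncation has probability below $0.01$.

### A.4 The reduction

Each row depends on the sets of at most one player. Arrange the rows that depend on a player in the order $\mathcal X_L,\mathcal Y_L,\dots,\mathcal X_1,\mathcal Y_1$. In the first and third constructions, no state involves two players. There, a suitable numbering of the states makes this the natural order.

Suppose the algorithm attains error $\epsilon<\sigma_L/4$. Fix its random bits so that it succeeds with probability at least $2/3$ over the random sets. The players simulate it by broadcasting its memory, and any player can process the records that do not depend on the sets. This is a protocol as in Lemma A.2. It is defined on all inputs, and its transcript determines the output.

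From the output, form a set $\mathcal R\subseteq[W]$:

- For a value vector, include $k$ if the estimate at $\mathsf z_{L,k}$ strictly exceeds the estimate at its partner.
- For a policy, include $k$ if its test state chooses its partner with probability above $1/2$.

In both cases $|\mathcal R|\le W/2$, so Lemma A.2 gives $\Pr[j_L\in\mathcal R]\le0.55$.

If the algorithm succeeds and there is no truncation, then $j_L\in\mathcal R$. For values, this follows from (A.4). For policies, the test state of $j_L$ has optimal value zero. Choosing the partner of $j_L$ with probability at most $1/2$ would give that state value at least $\lambda\sigma_L/2\ge\sigma_L/4>\epsilon$.

Thus $\Pr[j_L\in\mathcal R]\ge2/3-0.01$, a contradiction. So $\epsilon\ge\sigma_L/4$, and (A.3) gives all three bounds. ∎

## Appendix B. Proofs of Proposition 3.3 and Theorem 3.4

Write $\theta=\theta_m$. A row of finite divergence has divergence at most $b\log2$. Replacing $\alpha$ by $\min\{\alpha,Ab+\log m\}$ therefore changes neither $\mathbb P_s$ nor $\theta$. We make this replacement before running the algorithm.

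### B.1 Two lemmas

We use the variational identity

$$\log G_{sa}(t,v)=\max_{y\in\Delta(S)}\{t\,y^\top v-KL(y,y^0_{sa})\}.\tag{B.1}$$

The nominal kernel is strictly feasible. As in [10, 13], Lagrange duality then gives, for $s$-rectangular sets,

$$\max_{y\in\mathbb P_s}\sum_ax_{sa}y_a^\top v=\inf_{\beta>0}\Big\{\beta\alpha+\beta\sum_a\log G_{sa}(x_{sa}/\beta,v)\Big\}.$$

For $(s,a)$-rectangular sets, this holds for deterministic $x_s$, and such an $x_s$ attains $F(v)_s$. Substituting $\eta=x_s/\beta$ yields, in both cases,

$$F(v)_s=\inf_{\eta\text{ admissible}}\Phi_s(\eta,v),\qquad F^x(v)_s\le\Phi_s(\eta,v)\ \text{ if }x_s=\eta/|\eta|.\tag{B.2}$$

**Lemma B.1.** *For $v\in[0,1]^S$, some admissible $\eta\in\Gamma^A$ satisfies $\Phi_s(\eta,v)\le F(v)_s+3\delta$.*

*Proof.* Start with an admissible $\eta$ within $\delta$ of the infimum. If $|\eta|>\alpha/\delta$, scale it down to $|\eta|=\alpha/\delta$. Since $t^{-1}\log G_{sa}(t,v)$ is nondecreasing in $t$, only the term $\lambda\alpha/|\eta|$ can grow, and it grows by at most $\delta$.

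Now $\Phi_s\le3$, and all terms of its numerator are nonnegative. Hence $|\eta|\ge\lambda\alpha/3\ge\alpha/6$. Round each entry up to $\Gamma$. Each bracket in (3.1) is 1-Lipschitz in $\eta_a$, so $\Phi_s$ grows by at most $A\tau/(\alpha/6)=\delta$. ∎

The next lemma uses piecewise polynomial summaries, in the spirit of fast Laplace transforms [16].

**Lemma B.2.** *Suppose the entries of $u\in[0,1]^S$ are multiples of $\delta$. In one pass, with $\mathrm{poly}(b,\log(A/\delta),|\log\alpha|)$ bits per row, one can build a summary that determines values satisfying (3.2).*

*Proof.* Fix a row $y^0$, and put $\delta'=\frac12\min\{1,\delta\tau\}$. Choose integers $J\ge2$ and $Q$, both $O(b+\log(1/\delta'))$, such that

$$2^be^{-(J-1)/2}\le\delta'/2,\qquad 1/(Q+1)!\le\delta'/2.$$

Consider the scales $i=0,1,\dots$, up to the first with $2^i\ge\alpha/\delta$. At scale $i$, put each $j$ with $y^0_j>0$ in bin $\lfloor2^iu_j\rfloor$. Keep the $J$ highest nonempty bins. For each kept bin $r$, store

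$$\sum_{j\text{ in bin }r}y^0_j\,(2^iu_j-r)^q,\qquad q=0,\dots,Q.$$

This works in any order, since a bin that is among the highest $J$ at the end is never evicted. The sums are multiples of $2^{-b}\delta^Q$ in $[0,1]$, which gives the memory bound.

Put $\widetilde G(0)=1$. For $0<t\in\Gamma$, take the least scale $i$ with $t\le2^i$. In bin $r$ we have $e^{tu_j}=e^{tr2^{-i}}e^z$, where $z=t2^{-i}(2^iu_j-r)\in[0,1]$. Define $\widetilde G(t)$ by summing over the kept bins, with $e^z$ replaced by its Taylor polynomial of degree $Q$. Each term is underestimated, with relative error at most $1/(Q+1)!$.

At scale $0$ no bin is discarded. At scale $i\ge1$ we have $t2^{-i}>1/2$. Let $\bar u$ be the maximum of $u$ on the support of $y^0$. A discarded $j$ has $\bar u-u_j\ge(J-1)2^{-i}$. The discarded terms therefore total at most $e^{t\bar u}e^{-(J-1)/2}$, while $G(t,u)\ge2^{-b}e^{t\bar u}$.

Thus $(1-\delta')G\le\widetilde G\le G$. Finally, $1-\delta'\ge e^{-2\delta'}\ge e^{-\delta t}$, because $t\ge\tau$. ∎

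### B.2 Proof of Proposition 3.3

**Concentration.** Fix a row $y^0$ and $t\in\Gamma$, and let $\xi=e^{tw}-e^{tu}\ge0$. Let $P(z)$ and $\widehat P(z)$ be the nominal and empirical probabilities of $\{j:\xi_j>z\}$. By Bernstein's inequality, with probability at least $1-2e^{-\ell}$,

$$|\widehat P(z)-P(z)|\le\sqrt{\frac{2P(z)\ell}{n}}+\frac{2\ell}{3n}\le\kappa P(z)+\frac kn.\tag{B.3}$$

There are at most $S$ nonempty sets of this form. By a union bound, (B.3) holds for all rows, all $t\in\Gamma$ and all $z$ with the stated probability. We work on this event.

**Upper bound.** We have

$$\mathrm{TM}(\xi)=(1-\kappa)\int_0^\infty\big(\widehat P(z)-k/n\big)_+\,dz\le\int_0^\infty P(z)\,dz=\sum_jy^0_j\xi_j .$$

With (3.2), this gives $\widehat G(t,w)\le G(t,w)$. Lemma B.1 then gives $\widehat F(w)\le F(w)$.

**Lower bound.** Put $\gamma=\theta/(8m)\ge4k/n$. From (B.3) and $\kappa\le1/4$,

$$\mathrm{TM}(\xi)\ge(1-2\kappa)\int_0^\infty(P(z)-\gamma)_+\,dz=(1-2\kappa)\sum_jy^0_j(1-f_j)\xi_j .$$

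Here $f\in[0,1]^S$ removes nominal mass $\gamma$ from the largest values of $\xi$, so $\sum_jy^0_jf_j=\gamma$.

Define $g\in[0,1]^S$ by $1-g_j=(1-2\kappa)(1-f_j)$. Then $g\le f+2\kappa$. Let $r=\|w-u\|_\infty$. By (3.2) and the convexity of the exponential,

$$\widehat G(t,w)\ge e^{-\delta t}\sum_jy^0_j\big[(1-g_j)e^{tw_j}+g_je^{tu_j}\big]\ge G(t,\,w-rg-\delta).\tag{B.4}$$

We claim that

$$KL(y,y^0)\le\alpha\quad\Longrightarrow\quad y^\top g\le\theta.\tag{B.5}$$

This is clear if $\theta=1$. Otherwise $\alpha=\theta\log m$. Apply (B.1) to $f$ with parameter $t_0=\log m+2$, and use $e^{t_0f_j}\le1+f_je^{t_0}$. This gives

$$y^\top f\le\frac{\alpha+\gamma e^{t_0}}{t_0}\le\frac{\theta\log m+\theta}{\log m+2}=\theta-2\kappa,$$

which proves (B.5).

Now take an admissible $\eta\in\Gamma^A$ and any $y\in\mathbb P_s$. For each $a$ with $\eta_a>0$, (B.4), (B.1) and (B.5) give

$$\log\widehat G_{sa}(\eta_a,w)\ge\eta_a\big(y_a^\top w-\theta r-\delta\big)-KL(y_a,y^0_{sa}).$$

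For either KL set, these divergences sum to at most $\alpha$. Actions with $\eta_a=0$ contribute zero to $\widehat\Phi_s$. Hence

$$\widehat\Phi_s(\eta,w)\ge\sum_a\frac{\eta_a}{|\eta|}\big((1-\lambda)c_{sa}+\lambda y_a^\top w\big)-\lambda\theta r-\delta .$$

Maximizing over $y$ makes the sum at least $F(w)_s$. Minimizing over $\eta$ and subtracting $3\delta$ finishes the proof. ∎

### B.3 Proof of Theorem 3.4

**One pass.** Suppose $0\le u\le v^*$, and let $d=\|v^*-u\|_\infty\le1$. Define

$$d_0=d,\qquad d_{i+1}=\min\{d,\ \lambda(1-\theta)d_i+\lambda\theta d+5\delta\},\qquad z^i=\max\{u,\,v^*-d_i\}.$$

The vectors $v^*,z^0,\dots,z^{I-1}$ do not depend on the samples of this pass. By the choice of $\ell$, Proposition 3.3 holds for all of them except with probability at most $1/(3p)$. On that event, we show by induction that $z^i\le w^i\le v^*$. This holds for $i=0$, since $z^0=u$.

By monotonicity, $\widehat F(w^i)\le\widehat F(v^*)\le v^*$. Hence $w^{i+1}\le v^*$. For the other inequality, note that $0\le z^i-u\le d-d_i$ and $F(z^i)\ge v^*-\lambda d_i$. Therefore

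$$\widehat F(w^i)\ge\widehat F(z^i)\ge v^*-\lambda d_i-\lambda\theta(d-d_i)-4\delta .$$

Rounding loses at most $\delta$, and clipping ensures $w^{i+1}\ge u\ge v^*-d$. Thus $w^{i+1}\ge z^{i+1}$.

Unrolling the recursion gives

$$\|v^*-w^I\|_\infty\le d_I\le\lambda^I+\frac{\lambda\theta d+5\delta}{1-\lambda(1-\theta)}\le\rho_md+6H\delta .$$

**All passes.** With probability at least $2/3$, the final vector satisfies $u\le v^*$ and

$$\|v^*-u\|_\infty\le\rho_m^p+6pH\delta\le2\rho_m^p .$$

**Policy.** At $w=u$ the trimmed mean vanishes. By (3.2), $\Phi_s-\delta\le\widehat\Phi_s\le\Phi_s$ there. Then (B.2) and Lemma B.1 give $F^x(u)\le F(u)+4\delta\le v^*+4\delta$. It follows that

$$F^x(v^*)\le v^*+2\rho_m^p+4\delta\le v^*+3\rho_m^p .$$

Iterating $F^x$ yields $v^x\le v^*+3H\rho_m^p$.

**Memory.** To sample a successor in one pass, draw a uniform element of $\{2^{-b},2\cdot2^{-b},\dots,1\}$. Keep the record at which the running sum of the row first reaches it. Each sample takes $O(b+\log S)$ bits, and $n=O(m\ell\theta^{-2}\log m)$.

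Since $\lambda\ge1/2$, we have $1/\rho_m\le2/\theta$. Hence $\log(1/\delta)=O(p\log(2/\theta)+\log H)$. Also $\theta\log2\le\alpha\le Ab+\log m$. Together with Lemma B.2, these estimates give the stated memory. ∎

## Appendix C. Details on Theorem 3.5

Put $h_0=(1-\lambda)/\lambda\le1$ and $\Psi(\theta)=\log(1/\rho(\theta))=\log(1+h_0/\theta)$. Then $P^*=\log(1/\epsilon)/\Psi(\theta_{S^\mu})$. By concavity of the logarithm, changing $\theta$ by a factor $r\ge1$ changes $\Psi$ by a factor of at most $r$.

**Upper bound.** Fix $\mu'\in(0,\mu)$. Apply Theorem 3.4 with $m=S^{\mu'}$ and $p=\lceil\log(2/\epsilon)/\Psi(\theta_m)\rceil$. Since $\Psi\ge1/H$, we have $p\le S^{o(1)}$. The memory is $AS^{1+\mu'+o(1)}$, which is within the budget for large $S$. Let $\mu'\uparrow\mu$.

**Lower bounds.** The upper bound shows that $P\le S^{o(1)}$, and clearly $P\ge1$ for small $\epsilon$. Suppose $A=S^{o(1)}$. Fix $\mu'\in(\mu,1)$, and let $m$ be a power of two within a factor two of $S^{\mu'}$. For large $S$, Theorem 3.1 applies with $p=P$. Its two parts give, respectively,

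$$P+1\ge\frac{\log(1/(8\epsilon))}{\Psi(\theta_m)+\Psi(1)},\qquad P+1\ge\frac{\log(1/(8\epsilon))}{\Psi(\theta_m)} .$$

We always have $\Psi(1)\le\Psi(\theta_m)$. If $\alpha=o(\log S)$, then $\Psi(1)=o(\Psi(\theta_m))$, because $\Psi(1)\le h_0$ and $\Psi(\theta)\ge h_0\log(1+1/\theta)$. Letting $\mu'\downarrow\mu$ proves the first three rows of the table.

The last row follows from Theorem 3.2, since $\theta_{SH}\ge(\mu-o(1))\,\theta_{S^\mu}$. ∎

## Appendix D. Proof of Proposition 3.6

**The sampled problem.** Fix a nominal row $y^0$. For $q,y\in\Delta(S)$, define

$$D_q(y)=\min\Big\{\tfrac12\sum_jq_jy^0_jf_j^2+\tfrac12\|g\|_2^2\ :\ y_j=(1-f_j)q_j+g_j,\ f\in[0,1]^S,\ g\ge0\Big\}.$$

This function of $y$ is convex and bounded, has closed sublevel sets, and vanishes at $q$. Moreover, $D_{y^0}(y)=\frac12\|y-y^0\|_2^2$, because it never helps to both remove and add mass at one state.

In one pass, store the costs and draw $n$ successors $j$ from each row, storing each with its probability $y^0_j$. Let $q_{sa}$ be their empirical distribution. The stored data determine the uncertainty sets $\{y:\sum_aD_{q_{sa}}(y_a)\le\alpha\}$. Let $\bar F^x$ and $\bar F$ be the Bellman operators of this robust MDP.

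**Uniform approximation.** Fix $v\in[0,1]^S$ and $\delta\in(0,1)$. Put $\Lambda_q(t)=\max_{y\in\Delta(S)}\{t\,y^\top v-D_q(y)\}$. For $t>0$, dualizing the constraint $\sum_jy_j=1$ gives

$$\frac{\Lambda_q(t)}{t}=\min_{\nu\in[0,1]}\Big\{\nu+\frac t2\|(v-\nu)_+\|_2^2+\sum_jq_j\phi_j(t,\nu)\Big\},$$

where

$$\phi_j(t,\nu)=\max_{f\in[0,1]}\Big\{(1-f)(v_j-\nu)-\frac{y^0_jf^2}{2t}\Big\}.$$

The restriction on $\nu$ is valid because the dual objective is nonincreasing for $\nu\le0$ and nondecreasing for $\nu\ge1$.

Each $\phi_j$ lies in $[-1,1]$ and is 1-Lipschitz in $\nu$. It is continuous and nondecreasing in $t$, and we extend it to $t\in[0,\infty]$ by limits. For each $\nu$ in a $\delta$-grid of $[0,1]$, choose $O(1/\delta)$ values of $t$, including $0$ and $\infty$, so that $\sum_jy^0_j\phi_j$ rises by at most $\delta$ between consecutive values.

Take $n=O(\delta^{-2}\log(2SA/\delta))$. By Hoeffding's inequality, with probability at least $5/6$, the empirical and nominal means of $\phi$ differ by at most $\delta$ at all these points, for all rows. By monotonicity in $t$ and the Lipschitz property in $\nu$, they then differ by at most $4\delta$ everywhere. Thus $|\Lambda_q(t)-\Lambda_{y^0}(t)|\le4\delta t$ for all $t\ge0$.

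By Lagrange duality, the adversary's value against $x_s$ is

$$\inf_{\beta>0}\Big\{\beta\alpha+\beta\sum_a\Lambda_{q_{sa}}(x_{sa}/\beta)\Big\}$$

in the sampled problem. In the true problem it is the same expression with $q_{sa}=y^0_{sa}$. Therefore

$$\|\bar F^x(v)-F^x(v)\|_\infty\le4\delta\quad\text{for all policies }x.\tag{D.1}$$

**Output.** Let $\bar v$ be the fixed point of $\bar F$. Applying (D.1) at $v^*$ and using contraction gives $\|\bar v-v^*\|_\infty\le4H\delta$.

Draw a second, independent sample in the same pass, and let $x$ be greedy at $\bar v$ for the second sampled problem. Applying (D.1) at $\bar v$ gives $F^x(\bar v)\le F(\bar v)+8\delta$. Hence $F^x(v^*)\le v^*+16H\delta$, and so $v^x\le v^*+16H^2\delta$.

Both events hold with probability at least $2/3$. Taking $\delta=\epsilon/(16H^2)$ gives the stated errors and memory. ∎
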